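# Ground states, entropy and frame potentials in $\mathcal N=1$ supersymmetric SYK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathcal N=1$ supersymmetric SYK model $H=Q^2$, with $N$ Majoranas, Gaussian couplings and a supercharge of fixed odd degree $q\ge3$. The model has no index to protect its low-energy states. We prove that its expected ground-state energy is $O(N^{-(q-3)/2})$. This follows from a bound for every centered Gaussian supercharge, which we derive from the theorem on vector fields on spheres. We then determine the large $N$ free energy at every fixed temperature. An exact Bogomolny identity writes $\lim N^{-1}\log Z$ as $s_0=\frac12\log(2\cos\frac{\pi}{2q})$ plus a sum of nonnegative terms, and we show that the sum vanishes at zero temperature. This proves the residual entropy predicted by Fu, Gaiotto, Maldacena and Sachdev. As a consequence, the $k$-th frame potential, in geometric mean over a time window of any fixed width, is at least $(1+\cos\frac\pi q)^{kN-o(N)}$.

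## 1 Introduction

The Sachdev-Ye-Kitaev (SYK) model [1, 2] is a standard laboratory for quantum chaos and near-extremal black holes. Fu, Gaiotto, Maldacena and Sachdev [3] introduced a supersymmetric version whose Hamiltonian is the square of a random supercharge. Hunter-Jones and Liu [4] compared its dynamics with that of Wishart matrices. Using the super-Schwarzian partition function [3, 5], they predicted a slowly decaying spectral form factor, of size $e^{2Ns_0}/t$. They observed numerically that the frame potential, a measure of distance from Haar-randomness [6], stays large, and they asked whether this persists at large $N$.

This picture rests on two claims about the microscopic model: the spectrum reaches down to zero energy, and about $e^{Ns_0}$ states lie there. With $\mathcal N=2$ supersymmetry, a twisted Witten index supplies such states. With $\mathcal N=1$ the index vanishes, and numerics show that supersymmetry is broken at finite $N$ [3]. Moreover, all but a vanishing fraction of the states have energy close to a fixed positive multiple of $N$ [7]. The value of $s_0$ was obtained in [3] by assuming a saddle point, selecting one of its two power-law solutions, and integrating in $q$.

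For the ordinary SYK model, the large $N$ free energy was established at high temperature in [8] and at all temperatures by He [9]. The ground-state energy is studied in [9, 10]. These works treat Hamiltonians that are linear in the Gaussian couplings. We know of no earlier proof of either claim for the $\mathcal N=1$ model.

What forces a supersymmetric system to have low-energy states when it has no index? We find two mechanisms.

The first is topological. Any space of $L\times L$ matrices of real dimension more than $2\log_2L+2$ contains a nonzero singular matrix [11, 12]. Gaussian concentration turns this into a bound on supersymmetry breaking for typical couplings. For $q\ge7$ the bound lies below the super-Schwarzian energy scale $1/N$.

The second is an identity for the large $N$ action. A thermal circle breaks supersymmetry by offsetting the bosonic and fermionic frequencies. We show that each fermionic frequency can still be paired with its two bosonic neighbours. The pairing leaves nonnegative terms and Euler's product for $\cos(\pi/2q)$, which gives the entropy as a lower bound. A monotonicity formula then shows that the bound is attained.

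Our results on entropy and dynamics take $N\to\infty$ before the limit of low temperature or late time. They establish the exponential amplitude of the form factor predicted in [4], in a time-averaged sense. They do not establish its $1/t$ factor.

Section 2 defines the model and states the results. Section 3 bounds the ground-state energy. Section 4 derives the large $N$ equations, and Section 5 computes the entropy. Section 6 treats form factors and frame potentials, and Section 7 concludes. The monotonicity formula is proved in Appendix A.

## 2 Setup and overview

### 2.1 The model

Let $N$ be even, and let $\psi_1,\dots,\psi_N$ be Majoranas with $\{\psi_i,\psi_j\}=\delta_{ij}$, acting in dimension $L=2^{N/2}$. For $I=\{i_1<\dots<i_r\}$, the monomial $\Psi_I=i^{r(r-1)/2}\psi_{i_1}\cdots\psi_{i_r}$ is Hermitian and squares to $2^{-r}$. Fix an odd $q\geq3$ and set
$$
H=Q^2,\qquad Q=\sum_{|I|=q}C_I\Psi_I,\qquad \mathbb E\,C_I^2=\frac{(q-1)!}{N^{q-1}},
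$$
where the $C_I$ are independent centered Gaussians.

Let $Z(\beta)=\operatorname{Tr}e^{-\beta H}$. Let $E_0$ be the least eigenvalue of $H$, and $n(E)$ the number of eigenvalues at most $E$. The form factors and frame potentials are
$$
\mathcal R_{2k}(t,\beta)=\mathbb E\,|Z(\beta+it)|^{2k},\qquad
\mathcal F^{(k)}(t)=\mathbb E\,\big|\operatorname{Tr}(e^{iHt}e^{-iH't})\big|^{2k},
$$
where $H'$ is an independent copy of $H$. The Haar value of $\mathcal F^{(k)}$ is $k!$ for $k\le L$.

### 2.2 Schwinger-Dyson equations

We rescale the thermal circle to length $\pi$, which multiplies the variance of the couplings by $\lambda=\beta/\pi$. Call a function on $[0,\pi]$ *symmetric* if $f(\pi-\tau)=f(\tau)$. For odd $\omega>0$ and even $\nu$, put
$$
\hat f(\omega)=\int_0^\pi f(\tau)\sin\omega\tau\,d\tau,\qquad
\hat f(\nu)=\int_0^\pi f(\tau)\cos\nu\tau\,d\tau .
$$
Let $G$ and $K$ denote the two-point functions of $\psi_j$ and of its superpartner $b_j=\{Q,\psi_j\}$. The equations of [3] read
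$$
\hat G(\omega)=\frac1{\omega+\hat\Sigma(\omega)},\quad
\hat K(\nu)=\frac{\hat D(\nu)}{1+\hat D(\nu)},\quad
D=\lambda G^{q-1},\quad \Sigma=(q-1)\lambda KG^{q-2}. \tag{2.1}
$$
A solution is *physical* if $K$ is bounded, symmetric and nonnegative, and $G$ is Lipschitz with
$$
G(\tau)=\int_{\mathbb R}e^{-E\tau}\mu(dE),\qquad \mu\ge0,\quad \mu(\mathbb R)=\tfrac12,\quad \mu(-dE)=e^{-\pi E}\mu(dE).
$$
In that case
$$
\omega\hat G(\omega)=\int\frac{2\omega^2\,\mu(dE)}{\omega^2+E^2}>0,\qquad
\hat D(\nu)=\lambda\int\frac{E(1-e^{-\pi E})}{\nu^2+E^2}\,\mu^{*(q-1)}(dE)\ge0. \tag{2.2}
$$

### Notation

We use the constants and function
$$
a=\frac1q,\quad \bar e=\frac{2^{-q}}q,\quad c_q=\frac{\tan(\pi a/2)}{2\pi},\quad
s_0=\frac12\log\Big(2\cos\frac{\pi a}2\Big),\quad h(x)=x-1-\log x\ge0 .
$$
Constants implied by $\lesssim$ and $O(\cdot)$ may depend on $q$.

### 2.3 Main results

**Theorem 1 (supersymmetry breaking).** Let $Q=\sum_Ig_IA_I$, where the $A_I$ are any Hermitian $L\times L$ matrices and the $g_I$ are independent standard Gaussians. Let $\sigma_*=\sup_{|c|=1}\|\sum_Ic_IA_I\|$, with $c$ real, and let $2^p$ be the largest power of two dividing $L$. Then the least eigenvalue of $Q^2$ satisfies
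$$
\mathbb E\,E_0\le C\,(p+1)\,\sigma_*^2
$$
with a universal constant $C$. For supersymmetric SYK with fixed odd $q\ge3$, this gives $\mathbb E\,E_0\lesssim N^{-(q-3)/2}$.

The general bound is sharp up to $C$. Indeed, $Q=\sum_jg_j\psi_j$ has $\sigma_*^2=\frac12$ and $\mathbb E E_0=p=N/2$.

**Theorem 2 (free energy and entropy).** Fix an odd $q\ge3$.

(a) For every $\beta>0$, (2.1) has a unique physical solution. As $N\to\infty$, $N^{-1}\log Z(\beta)$ converges in probability to
$$
\varphi(\beta)=s_0+\frac12\sum_{\omega}\sum_\pm h\big(y_\pm(\omega)\big),\qquad
y_\pm(\omega)=(\omega\pm a)\,\hat G(\omega)\,\big(1+\hat D(\omega\pm1)\big). \tag{2.3}
$$
The quantities $N^{-1}\mathbb E\log Z$ and $(mN)^{-1}\log\mathbb EZ^m$, for fixed $m\geq1$, have the same limit.

(b) As $\beta\to\infty$, we have $\varphi(\beta)\to s_0$. The physical solution satisfies $\lambda^aG(\tau)\to(c_q/\sin\tau)^a$ for $0<\tau<\pi$.

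(c) For every $\delta>0$ and every sufficiently small fixed $\varepsilon>0$, we have $|N^{-1}\log n(\varepsilon N)-s_0|\le\delta$ with probability tending to one.

In particular, part (b) shows that the physical solution selects the supersymmetric power law of [3].

For time averages we use the weight $P_T(dt)=T\,dt/\pi(T^2+t^2)$.

**Theorem 3 (form factors and frame potentials).** Fix an odd $q\ge3$, an integer $k\ge1$, and numbers $T>0$ and $\beta\geq0$. As $N\to\infty$,
$$
s_0-o(1)\le\frac1{2kN}\int\log\mathcal R_{2k}(t,\beta)\,P_T(dt)\le\varphi(\beta)+o(1),
$$
where $\varphi(0)=\frac12\log 2$, and
$$
\frac1{kN}\int\log\mathcal F^{(k)}(t)\,P_T(dt)\ge\log\Big(1+\cos\frac\pi q\Big)-o(1).
$$

## 3 Ground states of Gaussian supercharges

### 3.1 The general bound

We use the following theorem of Adams, Lax and Phillips [12], which rests on [11].

> If $2^p$ is the largest power of two dividing $L$, then any $2p+3$ complex $L\times L$ matrices have a nontrivial real linear combination that is singular.

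Let $f(g)=\sqrt{E_0}$ be the least singular value of $Q(g)$. This function is $\sigma_*$-Lipschitz. Take $m=2p+3$ independent copies $g^{(i)}$ of $g$, and set
$$
f_\theta=f\Big(\sum_i\theta_ig^{(i)}\Big),\qquad\theta\in S^{m-1}.
$$
Each $f_\theta$ has the law of $f(g)$. The theorem above says that $\min_\theta f_\theta=0$ for every sample.

We bound the increments as in Schechtman's proof of Dvoretzky's theorem [13]. Since $\theta+\theta'\perp\theta-\theta'$, the vectors $x_\pm=\frac12\sum_i(\theta_i\pm\theta_i')g^{(i)}$ are independent. Given $x_+$, the difference
$$
f_\theta-f_{\theta'}=f(x_++x_-)-f(x_+-x_-)
$$
is an odd, $2\sigma_*$-Lipschitz function of $x_-$. It is therefore centered and subgaussian with parameter $\sigma_*|\theta-\theta'|$. Dudley's entropy bound gives
$$
\mathbb Ef=\mathbb E\sup_\theta(f_{\theta_0}-f_\theta)\le C\sigma_*\sqrt m .
$$
Since $\operatorname{Var}f\le\sigma_*^2$, the general bound follows.

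### 3.2 The SYK supercharge

We estimate $\sigma_*$ by a Lovász number, following [14, 15]. Put $\Gamma_I=2^{q/2}\Psi_I$. For a unit vector $\xi$, let $x_I=\langle\xi,\Gamma_I\xi\rangle$ and $S=\sum_Ix_I^2$. If $S>0$, the matrix
$$
S^{-1}x_Ix_J\operatorname{Re}\langle\xi,\Gamma_I\Gamma_J\xi\rangle
$$
is positive semidefinite, has trace one, and vanishes on anticommuting pairs. Its entries sum to at least $S$. Hence $S$ is at most the Lovász number of the anticommutation graph.

Distinct monomials commute exactly when $|I\cap J|\in\{1,3,\dots,q-2\}$. Linz [16, Theorem 1.2] showed that a graph on $q$-sets whose non-edges are specified by $s$ intersection sizes has Lovász number $\Theta(N^s)$. Here $s=(q-1)/2$, so
$$
\sigma_*^2\lesssim N^{-(q-1)}N^{(q-1)/2}=N^{-(q-1)/2}. \tag{3.1}
$$
With $p=N/2$, this completes the proof of Theorem 1. ∎

### 3.3 Self-averaging

Let $F=\sqrt{\log(L/Z(\beta))}$, and let $U$ be the thermal energy of a given sample. The entropy is at most $\log L$, so $\beta U\le F^2$. Also $|\nabla_g\log Z|\le2\beta\sigma_*\sqrt U$. Thus $F$ is $\sqrt\beta\,\sigma_*$-Lipschitz.

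By (3.1), a deviation of $F$ by $\varepsilon\sqrt N$ has probability smaller than any exponential in $N$. Jensen's inequality gives $\mathbb EF^2\le\beta\bar eN$. It follows that the three versions of the free energy in Theorem 2(a) differ by $o(1)$. It remains to compute $N^{-1}\log\mathbb EZ$.

## 4 The large $N$ limit

In this section $\lambda$ is fixed, the circle has length $\pi$, and constants may depend on $\lambda$. We factorize correlators with a weakly coupled bath, a method due to He [9]. The supersymmetric model also requires control of the fields $b_j$, which are not uniformly bounded, and of the mixed $\psi b$ bilinears.

### 4.1 Operator bounds

Let $\kappa^2=1+N^{-1}\|\sum_jb_j^2\|$.

**Lemma 4.1.** There is $c>0$ such that $\mathbb E\,e^{cN\kappa^2}\le e^{N/c}$. Moreover $\|Q\|\lesssim\kappa\sqrt N$. If $\eta_1,\dots,\eta_N$ are further Majoranas, then $\|\sum_j\eta_jb_j\|\le q\|Q\|$.

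*Proof.* Write $b_j=\sum_{I\not\ni j}C_{jI}\Psi_I$, where $|I|=q-1$ and $C_{jI}=\pm C_{I\cup\{j\}}$. For a uniformly random set $A$ of sites, put
$$
b_j^A=1_{j\in A}\sum_{I\subset A^c}C_{jI}\Psi_I .
$$
Then $b_j=2^q\,\mathbb E_Ab_j^A$. By convexity it suffices to prove the exponential bound for the $b_j^A$ with $A$ fixed.

These matrices are independent. Wick's rule gives $\|\mathbb E(b_j^A)^{2m}\|\le(2m-1)!!\,\lambda^m$, and hence $\|\mathbb E\exp((b_j^A)^2/4\lambda)\|\le\sqrt2$. Applying the Golden-Thompson inequality repeatedly, as in [17], gives
$$
\mathbb E\operatorname{Tr}\exp\Big(\sum_j(b_j^A)^2/4\lambda\Big)\le L\,2^{N/2}.
$$
This proves the first claim.

Let $\mathcal S$ multiply each monomial by its degree. A monomial $X$ of degree $s$ satisfies $\sum_j\psi_jX\psi_j=(-1)^s(N/2-s)X$. Therefore
$$
\sum_jb_j^2=(2q-\mathcal S)H,\qquad \sum_j[H,\psi_j]\psi_j=\mathcal SH. \tag{4.1}
$$
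For $|\theta|\le1$, the map $\theta^{\mathcal S}$ is an average of the automorphisms $\psi_j\mapsto\pm\psi_j$, so it is a contraction. By polynomial interpolation in $\theta$, the projections onto each degree are bounded, uniformly in $N$, on operators of degree at most $2q$. Disjoint odd monomials anticommute, so $H$ has degree at most $2q-2$. We can therefore invert $2q-\mathcal S$ in (4.1), and obtain $\|H\|\lesssim\kappa^2N$.

Finally, $Q(\psi\cos\theta+\eta\sin\theta)$ is a trigonometric polynomial of degree $q$ with constant norm. Its derivative at zero is $\sum_j\eta_jb_j$, so Bernstein's inequality gives the last claim. ∎

### 4.2 A weakly coupled bath

Add complex fermions $c_{jk}$ for $j\le N$ and $1\le k\le\log N$. Define
$$
X_k=\frac1N\sum_j\psi_jc_{jk},\qquad Y_k=\frac1N\sum_jb_jc_{jk},\qquad n_k=\frac1N\sum_jc_{jk}^\dagger c_{jk},
$$
$$
H_\gamma=H+N\sum_k\big(k\,n_k+\gamma_k(X_k+X_k^\dagger)\big).
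$$
The $\gamma_k$ are independent and uniform in $[\delta,2\delta]$, where $\delta=(\log N)^{-2}$. The symbol $\mathbb E$ still averages only over the $C_I$. Put
$$
\rho=\frac{e^{-\pi H_\gamma}}{\mathbb E\operatorname{Tr}e^{-\pi H_\gamma}},\qquad
\langle X\rangle=\mathbb E\operatorname{Tr}\rho X,\qquad \|X\|_2^2=\mathbb E\operatorname{Tr}X^\dagger X .
$$
Let $p_N$ be $N^{-1}\log\mathbb E\operatorname{Tr}e^{-\pi H_\gamma}$ minus the contribution of the free bath. Then
$$
p_N=N^{-1}\log\mathbb EZ+O(1/\log N),\qquad
\partial_\lambda p_N=-\frac{\pi\langle H\rangle}{\lambda N}\in[-\pi\bar e,0]. \tag{4.2}
$$
The lower bound on the derivative uses convexity in $\lambda$ and the fact that $\mathbb EH$ is a scalar at most $\lambda\bar eN$.

Since $H\ge0$, this bound implies $\operatorname{Tr}\rho\le e^{\pi\lambda\bar eN}$ for every sample. Lemma 4.1 then gives $\langle\kappa^m\rangle=O(1)$ for each fixed $m$. It also gives
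$$
\|Y_k\|\lesssim\kappa N^{-1/2}. \tag{4.3}
$$

**Lemma 4.2.** With probability tending to one over $\gamma$, for all $k$,
$$
\|\rho^{1/4}(X_k-\langle X_k\rangle)\rho^{1/4}\|_2\le N^{-1/4}. \tag{4.4}
$$

*Proof.* The Duhamel form $(X,X)=\int_0^1\mathbb E\operatorname{Tr}(\rho^\alpha X^\dagger\rho^{1-\alpha}X)\,d\alpha$ dominates $\|\rho^{1/4}X\rho^{1/4}\|_2^2$.

The derivative $\partial_{\gamma_k}^2p_N$ is $\pi^2N$ times the Duhamel variance of $X_k+X_k^\dagger$, while $\partial_{\gamma_k}p_N$ is bounded. So this variance has average $O(1/N\delta)$ over $\gamma_k$.

For the other component, $[H_\gamma,n_k]=\gamma_k(X_k-X_k^\dagger)$ has mean zero. Its Duhamel square is $\pi^{-1}\langle[n_k,[H_\gamma,n_k]]\rangle=O(\gamma_k/N)$. Markov's inequality and a union bound over $k$ finish the proof. ∎

Fix any sequence of $\gamma$ satisfying (4.4). With $X(\tau)=e^{\tau H_\gamma}Xe^{-\tau H_\gamma}$, define
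$$
G_N(\tau)=\frac1N\sum_j\langle\psi_j(\tau)\psi_j\rangle,\qquad K_N(\tau)=\frac1N\sum_j\langle b_j(\tau)b_j\rangle .
$$
By their spectral representations, these functions are nonnegative, convex, symmetric and uniformly bounded. Equation (4.1) gives $|G_N'(0)|=O(1)$. Hence the $G_N$ are uniformly Lipschitz, and their spectral measures are tight.

### 4.3 Factorization

A *correlator* is an expression
$$
\operatorname{avg}\ \mathbb E\operatorname{Tr}\big(O_1\rho^{\alpha_1}\cdots O_m\rho^{\alpha_m}\big),\qquad \alpha_i\ge0,\quad\sum_i\alpha_i=1 .
$$
Here $m$ is fixed, and each letter $O_i$ is some $\psi_j$, $b_j$ or $c_{jk}$. Each site index occurs twice and is averaged over $1,\dots,N$. We call the two letters sharing an index a *chord*.

**Lemma 4.3.**

1. Every correlator is $O(1)$. With $Y_k$ inserted, it is $O(N^{-1/2})$.
2. With $X_k-\langle X_k\rangle$ inserted between two exponents that are each at least $\alpha$, it is $O(N^{-\alpha/2})$.
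3. Suppose the two exponents next to a letter $\psi_j$ sum to $\alpha$. Transferring $\epsilon\le\alpha/4$ from one to the other changes the correlator by $O(\epsilon^{\alpha/8})$.

*Proof.* First consider an averaged word with unitaries between its letters, and read it from right to left. The first letter of a chord acts as
$$
\xi\mapsto N^{-1/2}\sum_jO_j\xi\otimes e_j,
$$
and the second acts as
$$
\sum_j\xi_j\otimes e_j\mapsto N^{-1/2}\sum_jO_j\xi_j .
$$
Both maps have norm at most $\kappa$, so the word has norm at most $\kappa^m$. This is the row and column estimate of [18]. If one letter is deleted, leaving a word $W_j$ with a free index, the same argument bounds $\operatorname{avg}W_j^\dagger W_j$ and $\operatorname{avg}W_jW_j^\dagger$.

Now allow complex exponents. By the three-lines theorem, the supremum of the modulus over their imaginary parts is log-convex in their real parts. At a vertex of the simplex it is at most $\langle\kappa^m\rangle$. Together with (4.3), this proves part 1.

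For part 2, consider the point where both neighbouring exponents have real part $\frac12$. There Cauchy-Schwarz and (4.4) give $O(N^{-1/4})$. Interpolate with weight $2\alpha$ on this point.

For part 3, the difference contains $\Delta_j=\rho^\epsilon\psi_j-\psi_j\rho^\epsilon$ next to an exponent of at least $\alpha/4$, say on its right. At the vertex where this exponent is $1-\epsilon$, Cauchy-Schwarz gives $O(\sqrt\epsilon)$, because
$$
\operatorname{avg}\|\Delta_j\rho^{1/2-\epsilon}\|_2^2=G_N(2\pi\epsilon)-2G_N(\pi\epsilon)+G_N(0)=O(\epsilon).
$$
Interpolating once more proves the claim. ∎

**Lemma 4.4.** In a correlator of $\psi$ and $b$ letters with fixed exponents, and for $\alpha>0$, each of the following replacements causes an error $o(1)$:
$$
\operatorname{avg}\psi_j\rho^\alpha\psi_j\to G_N(\pi\alpha)\rho^\alpha,\qquad
\operatorname{avg}b_j\rho^\alpha\psi_j\to0,\qquad
\operatorname{avg}\psi_j\rho^\alpha b_j\to0 .
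$$

*Proof.* Taking adjoints reduces the third case to the second. So consider a chord $O_j\rho^\alpha\psi_j$ with $O=\psi$ or $O=b$. We may assume the word has even fermion parity, since otherwise the correlator vanishes. If $O=\psi$, Lemma 4.3(3) lets us also assume that the exponent to the left of $O_j$ is positive.

For $0<u<\pi$, let $f_N(u)$ be the correlator with $\psi_j$ moved to Euclidean distance $u$ to the right of $O_j$. Include a minus sign for each fermionic letter it passes. The original correlator is the value at the endpoint of $[0,\pi\alpha]$. Define $g(u)$ in the same way with $c_{jk}$ in place of $\psi_j$.

The operator $c_{jk}$ anticommutes with every $\psi$ and commutes with every $b$. Hence $g$ is continuous and $g(\pi)=-g(0)$. The relation $[H_\gamma,c_{jk}]=-kc_{jk}-\gamma_k\psi_j$ gives $g'=kg+\gamma_kf_N$. Solving,
$$
g(0)=-\frac{\gamma_k}{1+e^{-\pi k}}\int_0^\pi e^{-ku}f_N(u)\,du. \tag{4.5}
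$$
The left side is a correlator with $X_k$ or $Y_k$ inserted.

If $O=b$, put $f_N^c=f_N$. If $O=\psi$, put $f_N^c=f_N-W_NG_N$, where $W_N$ is the correlator with the chord deleted. In the latter case, subtract from (4.5) the same identity for the chord alone, multiplied by $W_N$.

By Lemma 4.3, the resulting left side is bounded by a negative power of $N$. Since $1/\gamma_k\le(\log N)^2$, we get $\int e^{-ku}f^c_N(u)\,du\to0$ for every fixed $k\geq 1$. These exponentials span a dense subspace of $L^2(0,\pi)$, so the bounded sequence $f_N^c$ tends weakly to zero. It is equicontinuous on $[0,\pi\alpha]$ by Lemma 4.3(3), so it tends to zero at the endpoint. ∎

Now suppose that the chords of a correlator do not cross, that each chord joins two different times, and that there are at most two $b$ letters. A noncrossing diagram with at least two chords has two chords whose letters are adjacent. At most one of these is a $bb$ chord, so Lemma 4.4 applies to one of them. Repeating this step gives the following rule.

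> Such a correlator equals the product of $G_N$ over its $\psi\psi$ chords and $K_N$ over its $bb$ chord, up to $o(1)$. It is $o(1)$ if it has a mixed chord.

### 4.4 Deriving the equations

We integrate by parts in $C_{iI}$, using $\partial H/\partial C_{iI}=\{Q,\psi_i\Psi_I\}$ and Duhamel's formula.

Each sum over sets is a sum over antisymmetrized products of Majoranas. Before applying $Q$, we may expand such a product as an ordered product, in any chosen order and with the corresponding sign, plus terms with Kronecker deltas. The delta terms have fewer free indices, so they contribute $O(1/N)$ by Lemma 4.3(1).

Write $P=\psi_{j_1}\cdots\psi_{j_{q-1}}$. For the boson we obtain
$$
\begin{aligned}
K_N(\tau)=\lambda\operatorname{avg}\Big[\langle P(\tau)P^\dagger\rangle
&-\int_0^\tau\langle P(\tau)\,\{Q,P^\dagger\psi_i\}(s)\,b_i\rangle\,ds\\
&-\int_\tau^\pi\langle\{Q,\psi_iP\}(s)\,P^\dagger(\tau)\,b_i\rangle\,ds\Big]+o(1).
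\end{aligned}
$$
For the fermion, use $[H,\psi_i]=\sum_IC_{iI}[Q,\Psi_I]$. The derivative of $[Q,\Psi_I]$ in $C_{iI}$ is zero, and the bath contributes $O(\sum_k\gamma_k)$. Therefore
$$
\begin{aligned}
G_N'(\tau)=-\lambda\operatorname{avg}\Big[&\int_0^\tau\langle[Q,P](\tau)\,\{Q,P^\dagger\psi_i\}(s)\,\psi_i\rangle\,ds\\
+&\int_\tau^\pi\langle\{Q,\psi_iP\}(s)\,[Q,P^\dagger](\tau)\,\psi_i\rangle\,ds\Big]+o(1).
\end{aligned}
$$

Expand by the Leibniz rule. With $\chi=[Q,P]$,
$$
[Q,P^\dagger]=-\chi^\dagger,\qquad \{Q,P^\dagger\psi_i\}=P^\dagger b_i-\chi^\dagger\psi_i,\qquad \{Q,\psi_iP\}=b_iP-\psi_i\chi .
$$
Every resulting correlator satisfies the conditions of the factorization rule. The pair $\lambda P\,P^\dagger$ produces $D$. The $q-1$ diagonal terms of $\lambda\chi\,\chi^\dagger$ produce $\Sigma$. All other terms contain a mixed chord.

Pass to a subsequence on which $G_N\to G$ and $K_N\to K$ on $(0,\pi)$. Dominated convergence gives
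$$
K(\tau)=D(\tau)-\int_0^\pi D(|\tau-s|)K(s)\,ds,\qquad
G'(\tau)=\int_0^\pi\operatorname{sgn}(\tau-s)\,\Sigma(|\tau-s|)\,G(s)\,ds. \tag{4.6}
$$
In Fourier modes these are (2.1), so a physical solution exists.

Applying the same steps to $2H=\sum_IC_I\{Q,\Psi_I\}$ gives, along the subsequence,
$$
\frac{\langle H\rangle}{\lambda N}\to e(\lambda):=\bar e-\frac12\int_0^\pi KG^{q-1}\,d\tau,\qquad 0\le e(\lambda)\le\bar e. \tag{4.7}
$$

## 5 Free energy and entropy

### 5.1 A variational principle

Call $G$ *admissible* if it is Lipschitz, symmetric and nonnegative, with $G(0)=\frac12$, and if all $\hat G(\omega)$ and $1+\hat D(\nu)$ are positive. Here $D=\lambda G^{q-1}$ as before. Define
$$
\Phi_\lambda[G]=\frac12\log2-\pi\lambda\bar e+\sum_{\omega}h\big(\omega\hat G(\omega)\big)+\frac12\sum_{\nu\in2\mathbb Z}h\big(1+\hat D(\nu)\big).
$$
The sums converge, because $\omega\hat G(\omega)-1=\int_0^\pi G'\cos\omega\tau\,d\tau$ and $\hat D(\nu)$ are square summable.

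**Proposition 5.1.** The physical solution is unique, and it minimizes $\Phi_\lambda$ over admissible functions. Moreover $N^{-1}\log\mathbb EZ(\beta)\to\min\Phi_\lambda$.

*Proof.* Let $(G,K)$ be physical and $\tilde G$ admissible. By (2.1),
$$
\omega\, h'(\omega\hat G)=-\hat\Sigma,\qquad h'(1+\hat D)=\hat K .
$$
Convexity of $h$ and Parseval's identity give
$$
\Phi_\lambda[\tilde G]-\Phi_\lambda[G]\ge\frac{\pi\lambda}2\int_0^\pi K\Big[\tilde G^{q-1}-G^{q-1}-(q-1)G^{q-2}(\tilde G-G)\Big]d\tau\ge0 .
$$
The first inequality is strict unless $\tilde G=G$. This proves minimality and uniqueness, since $G$ determines $K$.

By uniqueness, (4.7) holds along every sequence of $\gamma$ satisfying (4.4). Average (4.2) over $\gamma$ and integrate in $\lambda$. By dominated convergence,
$$
N^{-1}\log\mathbb EZ\to\tfrac12\log2-\pi\int_0^\lambda e(\lambda')\,d\lambda'. \tag{5.1}
$$

Now let $m(\lambda)=\min\Phi_\lambda$, and hold the physical $G$ fixed while varying $\lambda$. The first derivative of $\Phi_\lambda[G]$ is $-\pi e(\lambda)$. The second derivative is uniformly bounded, by (2.2) and Parseval's identity. Hence, for all $\lambda,\lambda'>0$,
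$$
m(\lambda')\le m(\lambda)-\pi e(\lambda)(\lambda'-\lambda)+O\big((\lambda'-\lambda)^2\big).
$$
So $m$ is locally Lipschitz, with $m'=-\pi e$ almost everywhere. Testing with $G\equiv\frac12$ and using $h\geq 0$ gives $m(0+)=\frac12\log2$. Thus $m$ equals the right side of (5.1). ∎

### 5.2 A Bogomolny identity on the thermal circle

**Proposition 5.2.** Every admissible $G$ satisfies
$$
\Phi_\lambda[G]=s_0+\frac12\sum_\omega\sum_\pm h\big(y_\pm(\omega)\big).
$$

*Proof.* Put $u_\pm=(\omega\pm a)\hat G(\omega)$ and $v_\pm=1+\hat D(\omega\pm1)$, and use
$$
h(uv)=h(u)+h(v)+(u-1)(v-1).
$$
For the first term,
$$
h(u_+)+h(u_-)=2h(\omega\hat G)-\log(1-a^2/\omega^2),\qquad \prod_{\omega}\big(1-a^2/\omega^2\big)=\cos\frac{\pi a}2 .
$$
For the second term, $\sum_{\omega,\pm}h(v_\pm)=\sum_{\nu\in2\mathbb Z}h(1+\hat D(\nu))$.

For the cross term, expand $\cos(\omega\pm1)\tau$. With all integrals over $[0,\pi]$,
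$$
\frac12\sum_{\omega,\pm}(u_\pm-1)(v_\pm-1)=\sum_\omega\Big[\int G'\cos\omega\tau\int D\cos\tau\cos\omega\tau-a\int G\sin\omega\tau\int D\sin\tau\sin\omega\tau\Big].
$$
The functions $G'$ and $D\cos\tau$ expand in odd cosines, while $G$ and $D\sin\tau$ expand in odd sines. By Parseval's identity the cross term equals
$$
\frac{\pi\lambda}2\int_0^\pi G^{q-1}\big(G'\cos\tau-aG\sin\tau\big)\,d\tau=\frac{\pi\lambda}{2q}\Big[G^q\cos\tau\Big]_0^\pi=-\pi\lambda\bar e .
$$
Adding the three terms proves the identity. ∎

The frequency shift $a=1/q$ is exactly what makes the cross term a total derivative. Together with Section 3.3, the two propositions prove Theorem 2(a). They also give
$$
s_0\le\varphi(\beta)\le\tfrac12\log2. \tag{5.2}
$$

### 5.3 Zero temperature

To attain the lower bound we need a trial function, which we build from a zero-temperature solution. From now on, constants do not depend on $\lambda$.

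For a measure $\mu$ on $[0,\infty)$ and real $\omega>0$, set
$$
G_\infty(\tau)=\int e^{-E\tau}\mu(dE),\quad
u(\omega)=\int\frac{2\omega^2\,\mu(dE)}{\omega^2+E^2},\quad
w(\omega)=\int\frac{2E\,\mu^{*(q-1)}(dE)}{\omega^2+E^2}. \tag{5.3}
$$
If $\mu$ has no atom at zero, then, as improper integrals,
$$
u(\omega)=2\omega\int_0^\infty G_\infty\sin\omega\tau\,d\tau,\qquad w(\omega)=2\int_0^\infty G_\infty^{q-1}\cos\omega\tau\,d\tau .
$$

**Lemma 5.3.** There is a measure $\mu$ of mass $\frac12$ with finite first moment such that
$$
u\,(1+w)=1,\qquad \mu([0,x])\lesssim x^a. \tag{5.4}
$$

*Proof.* Let $\mu_\lambda$ be the spectral measure of the physical solution. By (2.3) and (5.2), the sum $\sum h(y_\pm)$ is bounded uniformly in $\lambda$. In particular, all $y_\pm(\omega)$ are uniformly bounded.

For an integer $n\ge1$, let $M=\mu_\lambda([n,2n])$. The integrands in (2.2) are nonnegative, so
$$
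y_-(2n+1)\gtrsim M\cdot\lambda M^{q-1}/n .
$$
Thus $M\lesssim(n/\lambda)^a$. In the same way, $y_-(1)$ gives $\mu_\lambda([0,1])\lesssim\lambda^{-a}$. Summing dyadically and using detailed balance, we get $\mu_\lambda([-x,x])\lesssim(x/\lambda)^a$ for $x\ge1$.

By (4.6) and (4.7),
$$
\int E\,\mu_\lambda(dE)=\int_0^\pi\Sigma G\,d\tau\le2(q-1)\bar e\lambda .
$$
Negative energies are exponentially suppressed by detailed balance. So the images of $\mu_\lambda$ under $E\mapsto E/\lambda$ are tight, and a subsequence converges to a measure $\mu$ on $[0,\infty)$ with the stated bounds.

Along this subsequence, $y_\pm(\omega)-u(\omega/\lambda)(1+w(\omega/\lambda))\to0$ uniformly for $\omega/\lambda$ in compact subsets of $(0,\infty)$. If $u(1+w)\neq1$ anywhere, then $\sum h(y_\pm)$ would grow at least linearly in $\lambda$. This contradicts its boundedness. ∎

The second relation in (5.4) gives $\mu^{*(q-1)}([0,x])\lesssim x^{1-a}$, and hence $u\lesssim\omega^a$ and $w\lesssim\omega^{-a}$. Combining these with the first relation, we have for each fixed $j$
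$$
u(\omega)\asymp\min(1,\omega^a),\qquad |G_\infty^{(j)}(\tau)|\lesssim\tau^{-a-j}. \tag{5.5}
$$
These bounds still allow $\tau^aG_\infty$ to oscillate in $\log\tau$. Appendix A rules this out.

**Lemma 5.4.** As $\tau\to\infty$, $\ \tau^aG_\infty(\tau)\to c_q^{\,a}$.

### 5.4 Saturating the bound

Take the trial function $\tilde G(\tau)=G_\infty(\lambda\sin\tau)$ with $\lambda\ge1$. It is Lipschitz, symmetric and nonnegative, and $\tilde G(0)=\frac12$. Let $\tilde D$ and $\tilde y_\pm$ be the associated quantities.

**Fixed frequencies.** Put $G_c=(c_q/\sin\tau)^a$ and $D_c=G_c^{q-1}$. By Lemma 5.4 and (5.5), $\lambda^a\tilde G\to G_c$ and $\lambda^{-a}\tilde D\to D_c$ in $L^1$. The classical integral
$$
\int_0^\pi(\sin\tau)^{s-1}e^{i\omega\tau}d\tau=\frac{\pi e^{i\pi\omega/2}\,\Gamma(s)}{2^{s-1}\,\Gamma(\frac{s+1+\omega}2)\,\Gamma(\frac{s+1-\omega}2)}
$$
gives
$$
\hat G_c(\omega)=(2c_q)^a\,\Gamma(1-a)\cos\tfrac{\pi a}2\ \frac{\Gamma(\frac{\omega+a}2)}{\Gamma(\frac{\omega+2-a}2)},\qquad
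\hat D_c(\nu)=(2c_q)^{1-a}\,\Gamma(a)\cos\tfrac{\pi a}2\ \frac{\Gamma(\frac{\nu+1-a}2)}{\Gamma(\frac{\nu+1+a}2)} .
$$
Multiplying these,
$$
(\omega\pm a)\,\hat G_c(\omega)\,\hat D_c(\omega\pm1)=2\pi c_q\cot\tfrac{\pi a}2=1. \tag{5.6}
$$
Hence $\tilde y_\pm(\omega)\to1$ for each fixed $\omega$.

**High frequencies.** Choose a smooth $\zeta$ on $[0,\infty)$ that equals $1$ on $[0,\pi/3]$, vanishes beyond $2\pi/3$, and satisfies $\zeta(\tau)+\zeta(\pi-\tau)=1$ on $[0,\pi]$. By symmetry, the sine coefficient of $\tilde G$ is $2\int_0^\infty\zeta\tilde G\sin\omega\tau\,d\tau$.

Let $F(\tau)=\zeta(\tau)\tilde G(\tau)-G_\infty(\lambda\tau)$. Since $\sin\tau-\tau=O(\tau^3)$, (5.5) gives
$$
|F^{(j)}(\tau)|\lesssim\lambda^{-a}\tau^{2-a-j}\qquad(j\le4).
$$
These derivatives also vanish at infinity. Split the oscillatory integral of $F$ smoothly at $\tau\sim1/\omega$, and integrate the outer part by parts four times. Both parts are $O(\lambda^{-a}\omega^{a-3})$. The same argument applies to $\tilde G^{q-1}$, with $1-a$ in place of $a$. Thus, for $\nu\ge2$,
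$$
\omega\hat{\tilde G}(\omega)=u(\omega/\lambda)+O(\lambda^{-a}\omega^{a-2}),\qquad
1+\hat{\tilde D}(\nu)=\frac1{u(\nu/\lambda)}+O(\lambda^a\nu^{-2-a}).
$$
By (5.5), the relative errors are $O(\omega^{a-2})$ and $O(\nu^{-2})$. Also $0\le d\log u/d\log\omega\le2$. Therefore $\tilde y_\pm(\omega)=1+O(1/\omega)$ for $\omega\ge3$, uniformly in $\lambda$.

**Proof of Theorem 2(b).** The two estimates show that $\tilde G$ is admissible for large $\lambda$. By dominated convergence, $\sum h(\tilde y_\pm)\to0$. Propositions 5.1 and 5.2 then give
$$
s_0\le\varphi(\beta)\le\Phi_\lambda[\tilde G]\to s_0 .
$$

It follows that $y_\pm(\omega)\to1$ for the physical solution as well. Put $\xi=(1+\hat D(0))/\hat D_c(0)$. Comparing with (5.6) and inducting on the frequency, we find
$$
\xi\hat G(\omega)\to\hat G_c(\omega),\qquad (1+\hat D(\nu))/\xi\to\hat D_c(\nu).
$$
Since $\hat D\geq 0$ and $\hat D_c(\nu)\to0$ as $\nu\to\infty$, we must have $\xi\to\infty$.

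So the positive symmetric measures $\xi G\sin\tau\,d\tau$ and $\xi^{-1}D\,d\tau$ converge weakly to their conformal counterparts. Because $G$ and $D$ are convex, $\xi G\to G_c$ and $D/\xi\to D_c$ pointwise on $(0,\pi)$. The relation $D=\lambda G^{q-1}$ now forces $\xi\sim\lambda^a$. ∎

**Proof of Theorem 2(c).** For every $\beta>0$,
$$
Z(\beta)-Le^{-\beta\varepsilon N}\le n(\varepsilon N)\le e^{\beta\varepsilon N}Z(\beta).
$$
For the lower bound, take $\beta=1/\varepsilon$ and use $\varphi\geq s_0>0$. For the upper bound, choose $\beta$ with $\varphi(\beta)<s_0+\delta/2$, and then take $\varepsilon<\delta/2\beta$. ∎

## 6 Form factors and frame potentials

Since $H\ge0$, the function $z\mapsto Z(\beta+z)$ is bounded and analytic in the right half-plane. As in Khalfin's bound on decay [19], subharmonicity gives
$$
\log Z(\beta+T)\le\int\log|Z(\beta+it)|\,P_T(dt).
$$
Average over the couplings and apply Jensen's inequality. By Theorem 2,
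$$
\int\log\mathcal R_{2k}(t,\beta)\,P_T(dt)\ge2k\,\mathbb E\log Z(\beta+T)\ge2kNs_0-o(N).
$$
The upper bound in Theorem 3 follows from $\mathcal R_{2k}(t,\beta)\le\mathbb EZ(\beta)^{2k}$.

For the frame potential we use an inequality from [6]. With $U=e^{-iHt}$, the matrix $\mathbb E\,U^{\otimes k}\otimes\bar U^{\otimes k}$ has squared Hilbert-Schmidt norm $\mathcal F^{(k)}(t)$ and trace $\mathcal R_{2k}(t,0)$. By Cauchy-Schwarz,
$$
\mathcal F^{(k)}(t)\ge\mathcal R_{2k}(t,0)^2/L^{2k}.
$$
Since $4s_0-\log2=\log(1+\cos\frac\pi q)$, Theorem 3 follows. ∎

The bound is not an effect of early times. We always have $0\le\log\mathcal F^{(k)}\le kN\log2$, and any fixed interval has vanishing $P_T$-weight as $T\to\infty$. So for every $T_0$ and $\varepsilon>0$ there is a $T_1$ such that, for all large $N$,
$$
\max_{T_0\le t\le T_1}\mathcal F^{(k)}(t)\ge\Big(1+\cos\frac\pi q\Big)^{(1-\varepsilon)kN}.
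$$
For $q=3$ the base is $3/2$. The Haar value, by contrast, does not grow with $N$.

## 7 Conclusion and outlook

For Gaussian couplings and every fixed odd $q\ge3$, the $\mathcal N=1$ model has expected ground-state energy $O(N^{-(q-3)/2})$. At large $N$, its entropy density tends to $\frac12\log(2\cos\frac\pi{2q})$ as the energy density tends to zero. This entropy keeps the geometric mean of the frame potential exponentially large over any fixed time scale, at a rate that does not decay as the scale grows. In this order of limits, the large frame potential observed in [4] persists.

Finer predictions are not proved here. They include the exponentially small ground-state energy seen in [3], the $1/\beta$ correction to $\varphi$, and the $1/t$ slope at times that grow with $N$. Theorem 3 does not exclude an approximate design at such times. A natural next step would be to count the states at the energies reached by Theorem 1.

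## A Proof of the power law

We prove Lemma 5.4. Let $A(x)=e^{-ax}u(e^x)$. By (5.3) and (5.5), $A$ is bounded, satisfies $|A'|,|A''|\lesssim A$, and is bounded below for $x\le0$. Define
$$
m(\ell)=-\frac d{d\ell}\frac{e^{a\ell}}{\sinh\ell}=\frac{e^{a\ell}(\cosh\ell-a\sinh\ell)}{\sinh^2\ell},\qquad
\mathcal Mf(x)=\mathrm{p.v.}\!\int m(\ell)\big(f(x+\ell)-f(x)\big)\,d\ell .
$$
The kernel $m$ is positive. It equals $\ell^{-2}+O(1)$ near zero, and it is $O(e^{-(1-a)|\ell|})$ at infinity.

**An exact identity.** Let $\mu_S$ be the restriction of $\mu$ to $[e^{-S},1]$, and define $G_S,u_S,w_S$ from it by (5.3). Put
$$
A_S(x)=e^{-ax}u_S(e^x),\qquad B_S(x)=e^{ax}w_S(e^x),\qquad F=\tau G_S'+aG_S .
$$
Then $\dot u_S:=\omega u_S'-au_S=-2\omega\int_0^\infty F\sin\omega\tau\,d\tau$. Integrate by parts in $\ell$, and substitute $\omega=e^x$ and $\omega'=\omega e^\ell$. This gives
$$
e^{ax}\mathcal MA_S(x)=\mathrm{p.v.}\!\int_0^\infty\frac{2\omega\,\dot u_S(\omega')}{\omega'^2-\omega^2}\,d\omega'=-2\pi\omega\int_0^\infty F\cos\omega\tau\,d\tau,
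$$
where the last step is the Kramers-Kronig relation. By Parseval's identity,
$$
\int_{\mathbb R}B_S\,\mathcal MA_S\,dx=-2\pi^2\int_0^\infty FG_S^{q-1}\,d\tau=-2\pi^2a\,\big[\tau G_S^q\big]_0^\infty=0. \tag{A.1}
$$

**Removing the cutoff.** The bound $\mu([0,x])\lesssim x^a$ gives
$$
0\le u-u_S\lesssim e^{-aS}+\omega^2,\qquad 0\le w-w_S\lesssim1+e^{-aS}\omega^{-2a}.
$$
For the second estimate, use
$$
\mu^{*(q-1)}-\mu_S^{*(q-1)}\le(q-1)(\mu-\mu_S)*\mu^{*(q-2)},\qquad \mu^{*(q-2)}([0,x])\lesssim x^{1-2a}.
$$
For $\omega<e^{-S}$ we have $u_S\lesssim\omega^2e^{(2-a)S}$ and $w_S\lesssim e^{aS}$. For $\omega>1$ we have $u_S\le1$ and $w_S\lesssim\omega^{-2}$.

Let $d(x)$ be the distance from $x$ to $\{-S,0\}$. These bounds and the relation $u(1+w)=1$ give
$$
\big|B_S-1_{[-S,0]}/A\big|\lesssim e^{-ad(x)} .
$$
The function $A-A_S$ and its first two derivatives are bounded everywhere, and are $O(e^{-ad(x)})$ on $[-S,0]$. This holds because derivatives in $x$ of the integrand defining $u$ are bounded by multiples of that integrand. Hence $\mathcal MA_S$ is bounded. Since $1-a>a$, we also have $\mathcal M(A-A_S)=O(e^{-ad(x)})$ on $[-S,0]$. Equation (A.1) therefore yields
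$$
\int_{-S}^0\frac{\mathcal MA}A\,dx=O(1)\qquad\text{uniformly in }S. \tag{A.2}
$$

**Monotonicity.** By the definition of $h$,
$$
\frac{\mathcal MA(x)}{A(x)}=\int m(\ell)\,h\Big(\frac{A(x+\ell)}{A(x)}\Big)d\ell+\mathcal M(\log A)(x).
$$
Let $\Lambda$ be a primitive of $\log A$. The last term integrates to $\mathcal M\Lambda(0)-\mathcal M\Lambda(-S)$. This is $O(1)$, because $|\Lambda'(x)|\lesssim1+\max(x,0)$ and $\Lambda''$ is bounded. So (A.2) gives
$$
\int_{-\infty}^0dx\int d\ell\;m(\ell)\,h\Big(\frac{A(x+\ell)}{A(x)}\Big)<\infty .
$$
The integrand is nonnegative, and $\log A$ is Lipschitz. It follows that
$$
A(x+\ell)/A(x)\to1\qquad\text{as }x\to-\infty,\text{ for every }\ell. \tag{A.3}
$$

**The constant.** Consider the rescaled measures $s^a\mu(\cdot/s)$ as $s\to\infty$. They obey the bound in (5.4) uniformly. They therefore have vague limit points, and the transforms (5.3) pass to the limit.

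By (A.3), any limit has $u_*(\omega)$ proportional to $\omega^a$. Uniqueness of the Stieltjes transform gives $G_*(\tau)=c\,\tau^{-a}$ for some $c$. Then
$$
u_*=2c\,\Gamma(1-a)\cos\tfrac{\pi a}2\ \omega^a,\qquad w_*=2c^{q-1}\,\Gamma(a)\cos\tfrac{\pi a}2\ \omega^{-a}.
$$
In the limit, $u(1+w)=1$ becomes $u_*w_*=1$, which says that $c^q=c_q$. All limit points agree, and Lemma 5.4 follows. ∎
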